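\documentclass[12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{booktabs}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{ex}{Example}
\newtheorem{rem}{Remark}

\newcommand{\jac}[2]{\left(\frac{#1}{#2}\right)}

\begin{document}

\begin{frontmatter}

\title{A short elementary solution of the sphere packing equation for two Mannheim errors and redundancy at most five}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Perfect two-error-correcting codes over Gaussian integers lead to the equation $p^r=8n^2+4n+1$. Shi, Wang, An and Kim proved that for $1\leqslant r\leqslant 5$ it is solvable in positive integers exactly when $r=1$ or $2$, and they described the solutions for $r=2$. Their proof quotes Ljunggren's theorem on $x^2+1=2y^4$ and the list of integral points on an elliptic curve. We give a short proof that assumes nothing beyond quadratic reciprocity and unique factorization in $\mathbb{Z}[i]$, and we reprove Ljunggren's theorem on the way. For that part we follow the plan of Lin and Luo. We evaluate the Jacobi symbol at its centre in a few lines by writing the modulus as $3X^2+2Y^2$. The accompanying sieve uses five primes and is done by hand.
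\end{abstract}

\end{frontmatter}

\section{Introduction}

Huber~\cite{Huber} introduced codes over Gaussian integers, together with the Mannheim distance, in order to correct errors in two-dimensional signal constellations. As for any metric, the parameters of a perfect code are tied to the volume of a ball. Shi, Wang, An and Kim~\cite{SWAK} computed these volumes. For a perfect linear code of length $n$ and redundancy $r$ that corrects two errors over a residue field of prime order $p\geqslant 13$, the resulting condition is
\begin{equation}\label{eq-main}
p^r=8n^2+4n+1.
\end{equation}
They showed in~\cite[Theorem 6]{SWAK} that, in the range $1\leqslant r\leqslant 5$, positive integer solutions exist only for $r=1,2$, and they parametrized those with $r=2$. Their argument uses the theory of generalized Pell equations for $r=2$, the integral points of $y^2=x^3-4$ for $r=3$, and a factorization in $\mathbb{Z}[i]$ for $r=5$. The real difficulty lies at $r=4$. There they quote Ljunggren's theorem that $(1,1)$ and $(239,13)$ are the only positive solutions of $x^2+1=2y^4$.

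Ljunggren's proof~\cite{Ljunggren} is a complicated argument with algebraic units and $p$-adic analysis. Steiner and Tzanakis~\cite{ST} replaced it by linear forms in logarithms, while Chen~\cite{Chen} and Bennett~\cite{Bennett} used the hypergeometric method. An elementary proof is claimed in the preprint~\cite{CL}, which we have not verified. The work closest to ours is the recent ten-page elementary proof of Lin and Luo~\cite{LL}, which we know only through the account of Walsh~\cite{Walsh}. The task is to find the squares among the Pell numbers $P_k$ of odd index. As in Cohn's treatment of Fibonacci squares~\cite{Cohn}, fixed moduli remove most residue classes of $k$, and a Jacobi symbol whose modulus depends on $k$ deals with the class of $1$. In Walsh's account this class is $k\equiv1\pmod{840}$. Walsh singles out the evaluation of the symbol as the forbidding part of~\cite{LL}. He obtains a simpler evaluation for a different equation, $3x^4-2y^2=1$.

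In this paper, we prove~\cite[Theorem 6]{SWAK} in full without quoting any result on Diophantine equations. For $r=4$ we take from~\cite{LL,Walsh} the two-step plan, the modulus $8P_d^2+4P_d-1$, and the idea of choosing $d$ as a power of $3$ adjusted by factors $5$ and $7$. Our contributions are two simplifications. First, we write the modulus as $M=3X^2+2Y^2$ in such a way that $-2XP_k\equiv X-Y\pmod M$. Two uses of reciprocity then give the symbol for every odd $d$. Second, this formula disposes of the whole classes $k\equiv1\pmod{40}$ and $k\equiv1\pmod{56}$, apart from $k=1$. The sieve can therefore stop well short of the modulus $840$, and five primes suffice. We also treat $r=3$ and $r=5$ together by the classical factorization in $\mathbb{Z}[i]$, which goes back at least to St\o rmer~\cite{Stormer} and is used for $r=5$ in~\cite{SWAK}.

The paper is arranged as follows. Section 2 recalls the origin of Equation~\eqref{eq-main} and some facts on Pell numbers. Section 3 determines the square Pell numbers of odd index. Section 4 solves Equation~\eqref{eq-main} for $r\leqslant5$, and Section 5 concludes.

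\section{Preliminaries}

\subsection{Codes over Gaussian integers}

Let $\pi\in\mathbb{Z}[i]$ have prime norm $p\geqslant13$, and let $\mathcal{G}_\pi=\mathbb{Z}[i]/(\pi)\cong\mathbb{F}_p$. The \textit{Mannheim weight} of a residue class is the least value of $|x|+|y|$ over its representatives $x+yi$, and the weight of a vector is the total weight of its entries. There are $4$ classes of weight one and $8$ of weight two, so a ball of radius two in $\mathcal{G}_\pi^n$ has
\[ 1+4n+8n+16\binom n2=8n^2+4n+1 \]
elements. A linear $[n,n-r]$ code is \textit{$2$-perfect} if these balls, centred at the codewords, partition $\mathcal{G}_\pi^n$. This forces Equation~\eqref{eq-main}. In the proofs below, $p$ may be any positive integer.

\subsection{Pell numbers}

Let $\alpha=1+\sqrt2$, and define integers $H_k,P_k$ by
\[ \alpha^k=H_k+P_k\sqrt2\qquad(k\in\mathbb{Z}). \]
Then $H_k^2-2P_k^2=(-1)^k$, and $P_{-k}=P_k>0$ for odd $k$. The numbers $P_1,P_3,\dots,P_{15}$ are
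\[ 1,\ 5,\ 29,\ 169,\ 985,\ 5741,\ 33461,\ 195025. \]
Since $\alpha^3=7+5\sqrt2$ and $\alpha^4=17+12\sqrt2\equiv1\pmod4$, we have
\begin{equation}\label{eq-mod4}
H_k\equiv k,\quad P_k\equiv1\pmod4\qquad(k\text{ odd}).
\end{equation}
For even $t$ we have $\alpha^t+\alpha^{-t}=2H_t$, and hence
\begin{equation}\label{eq-rec}
P_{k+t}=2H_tP_k-P_{k-t},\qquad H_{2t}=2H_t^2-1\qquad(t\text{ even}).
\end{equation}

\begin{lem}\label{lem-pell}
The positive integer solutions of $x^2-2y^2=-1$ are the pairs $(H_k,P_k)$ with $k$ odd and positive.
\end{lem}
\begin{proof}
Let $x,y>0$ satisfy $x^2-2y^2=\pm1$. If $y=1$, then $x=1$. Otherwise $y<x<2y$, and $(x+y\sqrt2)/\alpha=(2y-x)+(x-y)\sqrt2$ gives another such pair with smaller $y$. By induction $x+y\sqrt2=\alpha^k$ for some $k>0$. The norm of $\alpha^k$ is $-1$ exactly when $k$ is odd.
\end{proof}

We use reciprocity for the Jacobi symbol in the following form. If $M>0$, $M\equiv3\pmod4$, and $A$ is an odd integer of either sign, then
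\begin{equation}\label{eq-qr}
\jac AM=(-1)^{(A-1)/2}\jac M{|A|}.
\end{equation}

\section{Squares Among Pell Numbers}

Throughout this section, indices may be negative.

\subsection{A Jacobi symbol}

\begin{prop}\label{prop-key}
Let $k=1+8ed$, where $d$ is odd and $e\equiv1\pmod3$. Put
\[ X=H_d,\qquad Y=P_d+1,\qquad M=3X^2+2Y^2. \]
Then
\[ \jac{P_k}{M}=-\jac{X-Y}{5}. \]
In particular, $P_k$ is not a square if $d\equiv1,3,5$ or $7\pmod{12}$.
\end{prop}
\begin{proof}
Write $P=P_d$. From $X^2=2P^2-1$ we get $M=8P^2+4P-1$ and $\alpha^{2d}=(4P^2-1)+2XP\sqrt2$. Squaring once more gives
\begin{align*}
2H_{4d}&=4(4P^2-1)^2-2=1+M(8P^2-4P-1),\\
2XP_{4d}&=8P(2P^2-1)(4P^2-1)=Y+M(8P^3-4P^2-3P+1).
\end{align*}
Work modulo $M$ in $\mathbb{Z}[\sqrt2]$. The unit $\omega=\alpha^{4d}$ satisfies $2X\omega\equiv X+Y\sqrt2$ and $\omega^2=2H_{4d}\,\omega-1\equiv\omega-1$. Thus $\omega^6\equiv1$, and $\omega^{2e}\equiv\omega^2\equiv\omega-1$. Therefore
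\[ 2X\alpha^k=2X\alpha\,\omega^{2e}\equiv(1+\sqrt2)(-X+Y\sqrt2). \]
Comparing coefficients of $\sqrt2$, we obtain
\begin{equation}\label{eq-linear}
-2XP_k\equiv X-Y\pmod M.
\end{equation}

By \eqref{eq-mod4}, $X$ is odd and $Y\equiv2\pmod4$. Hence $M\equiv3\pmod8$ and $\jac{-2}M=1$. Also $\gcd(X,Y)=1$, because $X^2=2P^2-1\equiv1\pmod Y$. Now $M\equiv2Y^2\pmod X$ and $M\equiv5Y^2\pmod{X-Y}$. With $\varepsilon=(-1)^{(X-1)/2}$, Equation~\eqref{eq-qr} gives
\[ \jac XM=\varepsilon\jac2{|X|}=\varepsilon,\qquad
\jac{X-Y}M=-\varepsilon\jac5{|X-Y|}=-\varepsilon\jac{X-Y}5, \]
where $\jac2{|X|}=1$ because $2P^2\equiv1\pmod X$. The formula follows from \eqref{eq-linear}.

Finally, $X-Y=P_{d-1}-1$, since $\alpha^{-1}=\sqrt2-1$. Modulo $5$ we have $\alpha^3\equiv2$, so $\alpha^{12}\equiv1$. As $P_0,P_2,P_4,P_6$ equal $0,2,12,70$, each of the four listed classes of $d$ gives $X-Y\equiv\pm1\pmod5$, and then $\jac{P_k}M=-1$.
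\end{proof}

\begin{ex}
Let $d=3$ and $e=1$. Then $X=7$, $Y=6$ and $M=219$. Indeed $P_{25}=1311738121\equiv172\pmod{219}$, with $-14\cdot172\equiv1\pmod{219}$ and $\jac{172}{219}=-1$.
\end{ex}

\begin{coro}\label{coro-one}
If $k\neq1$, and $k\equiv1\pmod{40}$ or $k\equiv1\pmod{56}$, then $P_k$ is not a square.
\end{coro}
\begin{proof}
Write $k-1=8ed$ with $d=\pm3^s$, $s\geqslant0$ and $e\equiv1\pmod3$. Proposition~\ref{prop-key} gives the claim unless $d\equiv9$ or $11\pmod{12}$. In that case choose $q\in\{-5,7\}$ dividing $e$. Since $q\equiv7\pmod{12}$, we have $e/q\equiv1\pmod3$ and $qd\equiv3$ or $5\pmod{12}$. Now apply the proposition to $e/q$ and $qd$.
\end{proof}

\subsection{The remaining indices}

\begin{lem}\label{lem-sieve}
Let $k\equiv1\pmod4$. If $P_k$ is a square, then $k\equiv1\pmod{40}$, or $k\equiv1\pmod{56}$, or $7\mid k$.
\end{lem}
\begin{proof}
By \eqref{eq-rec}, $P_{j+2t}\equiv-P_j\pmod{H_t}$ for even $t$. Here $H_2=3$ and $H_{10}=3363=19\cdot177$. Also $241\mid H_{20}=2H_{10}^2-1$, since $H_{10}\equiv-11\pmod{241}$.

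Modulo $13$ we have $\alpha^7=239+169\sqrt2\equiv5$, so $P_{j+14}\equiv-P_j$.

Modulo $281$ we have $H_{10}\equiv-9$, so \eqref{eq-rec} gives $P_{j+20}\equiv41P_j-P_{j-20}$. Thus $P_{-7},P_{13},P_{33},\dots,P_{153}$ are congruent to
\[ 169,\ 22,\ -110,\ -36,\ 39,\ -51,\ 118,\ -169,\ -22, \]
and this sequence repeats with the opposite sign after every seven steps.

These congruences give the following table.
\begin{center}
\begin{tabular}{lcl}
\toprule
class of $k$ & prime $q$ & $P_k$ modulo $q$\\
\midrule
$5 \bmod 8$ & $3$ & $-P_1=-1$\\
$17 \bmod 40$ & $19$ & $-P_{-3}=-5$\\
$9,\ 25 \bmod 40$ & $241$ & $\pm P_9\equiv\pm21,\quad \pm P_{-15}\equiv\pm56$\\
$\pm3 \bmod 14$ & $13$ & $\pm P_3=\pm5$\\
$13,\ 33,\ 93 \bmod 140$ & $281$ & $\pm22,\quad \pm110,\quad \pm51$\\
\bottomrule
\end{tabular}
\end{center}
Every entry in the last column is a quadratic nonresidue. For $q=241$, this is because $-1,2,3$ are residues and $7$ is not. For $q=281$, it is because $-1,2,5,17$ are residues and $3,11$ are not.

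The first three rows leave only $k\equiv1$ or $33\pmod{40}$. In the second case, $k$ is one of $13,33,53,73,93,113,133$ modulo $140$. The fourth row removes $53$ and $73$, and the fifth removes $13$, $33$ and $93$. The class $113$ gives $k\equiv1\pmod7$, hence $k\equiv1\pmod{56}$. The class $133$ gives $7\mid k$.
\end{proof}

For multiples of $7$ we factor $P_k$ and trap one factor between consecutive squares. Both devices are standard; compare~\cite[Section 2.3]{Walsh} and~\cite{BTW}.

\begin{lem}\label{lem-seven}
If $d$ is odd and $P_{7d}$ is a square, then $d=\pm1$.
\end{lem}
\begin{proof}
We may assume that $d>0$. Put $X=H_d$ and $P=P_d$, so that $2P^2=X^2+1$. Expanding $(X+P\sqrt2)^7$ gives $P_{7d}=PF$, where
\[ F=64X^6+80X^4+24X^2+1=(8X^3+5X)^2-(X^2-1). \]
From $X^2\equiv-1\pmod P$ we get $F\equiv-7\pmod P$, and also $7\nmid P$. Hence $P$ and $F$ are coprime, so $F$ is a square. But if $X>1$, then $F$ lies strictly between $(8X^3+5X-1)^2$ and $(8X^3+5X)^2$. Thus $X=1$ and $d=1$.
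\end{proof}

This yields Ljunggren's theorem.

\begin{thm}\label{thm-squares}
For odd $k$, the number $P_k$ is a square if and only if $k=\pm1$ or $k=\pm7$.
\end{thm}
\begin{proof}
We have $P_{\pm1}=1$ and $P_{\pm7}=13^2$. Conversely, let $P_k$ be a square. Since $P_{-k}=P_k$, we may assume that $k\equiv1\pmod4$. By Lemma~\ref{lem-sieve} and Corollary~\ref{coro-one}, either $k=1$ or $7\mid k$. In the latter case $k=-7$ by Lemma~\ref{lem-seven}.
\end{proof}

\section{Sphere Packing Equation}

We can now prove the theorem of Shi, Wang, An and Kim.

\begin{thm}{\rm(\cite[Theorem 6]{SWAK})}\label{thm-main}
For $1\leqslant r\leqslant5$, there are positive integers $n,p$ with $p^r=8n^2+4n+1$ exactly when $r\in\{1,2\}$. For $r=2$, the solutions are precisely
\[ (n,p)=\left(\frac{u_m+2v_m-1}4,\ u_m+v_m\right),\qquad m=2,4,6,\dots, \]
where
\[ u_m=\frac{(3+2\sqrt2)^m+(3-2\sqrt2)^m}2,\qquad
v_m=\frac{(3+2\sqrt2)^m-(3-2\sqrt2)^m}{2\sqrt2}. \]
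\end{thm}
\begin{proof}
We distinguish four cases.
\begin{enumerate}
\item[(1)] For $r=1$, every $n\geqslant1$ gives a solution, for instance $(n,p)=(1,13)$.

\item[(2)] For $r=2$, the equation reads $(4n+1)^2-2p^2=-1$. By Lemma~\ref{lem-pell} and \eqref{eq-mod4}, its positive solutions are given by $(4n+1,p)=(H_k,P_k)$ with $k=5,9,13,\dots$. Write $k=2m+1$, so that $m=2,4,6,\dots$. The stated formula follows from
\[ \alpha^k=(1+\sqrt2)(u_m+v_m\sqrt2)=(u_m+2v_m)+(u_m+v_m)\sqrt2. \]

\item[(3)] For $r=4$, case (2) gives $p^2=P_k$ for some $k\in\{5,9,13,\dots\}$. This contradicts Theorem~\ref{thm-squares}.

\item[(4)] For $r=3$ or $5$, put $z=(2n+1)+2ni$, so that $z\bar z=p^r$. A common divisor of $z$ and $\bar z$ in $\mathbb{Z}[i]$ divides $4n+2$, $4n$ and the odd number $p^r$, so it is a unit. Every unit is an $r$-th power because $r$ is odd. Hence $z=(x+yi)^r$ with $x,y\in\mathbb{Z}$ and $p=x^2+y^2$. Subtracting the imaginary part of $z$ from its real part gives
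\[ 1=\begin{cases}
(x+y)\big((x+y)^2-6xy\big), & \text{if } r=3,\\
(x-y)\big((x-y)^4-20x^2y^2\big), & \text{if } r=5.
\end{cases} \]
Both factors must be $\pm1$. Thus $6xy$, respectively $20x^2y^2$, equals $0$ or $2$, which forces $xy=0$. Then $p=(x\pm y)^2=1$, contrary to $n\geqslant1$. \qedhere
\end{enumerate}
\end{proof}

\begin{rem}
A solution of Equation~\eqref{eq-main} need not come from a code. For $p\geqslant13$, the Lee sphere of radius two in $\mathbb{Z}^{2n}=\mathbb{Z}[i]^n$ maps bijectively onto the Mannheim ball of radius two. The preimage of a linear $2$-perfect code therefore gives a lattice tiling of $\mathbb{Z}^{2n}$ by such spheres. Leung and Zhou~\cite{LZ} proved that there is no such tiling in any dimension at least three. Hence $n=1$, and the $[10,8,5]$ code over $\mathbb{F}_{29}$ left open in~\cite{SWAK} does not exist. This observation is not used above.
\end{rem}

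\section{Conclusion}

We have solved $p^r=8n^2+4n+1$ in positive integers for $1\leqslant r\leqslant5$, using only quadratic reciprocity and unique factorization in $\mathbb{Z}[i]$. The hard exponent $r=4$ comes down to the linear congruence~\eqref{eq-linear} modulo $3X^2+2Y^2$, a table with five rows, and one comparison of consecutive squares. These three steps also form a complete proof of Ljunggren's theorem.

\begin{thebibliography}{00}

\bibitem{Bennett} M. A. Bennett, Irrationality via the hypergeometric method, AIP Conf. Proc., 976:7--18, 2008.

\bibitem{BTW} M. A. Bennett, A. Togb\'e and P. G. Walsh, A generalization of a theorem of Bumby on quartic Diophantine equations, Int. J. Number Theory, 2(2):195--206, 2006.

\bibitem{CL} Z. Cao and L. Liu, An elementary proof for Ljunggren equation, arXiv:1705.03011, 2017.

\bibitem{Chen} J. H. Chen, A new solution of the Diophantine equation $X^2+1=2Y^4$, J. Number Theory, 48:62--74, 1994.

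\bibitem{Cohn} J. H. E. Cohn, On square Fibonacci numbers, J. Lond. Math. Soc., 39:537--540, 1964.

\bibitem{Huber} K. Huber, Codes over Gaussian integers, IEEE Trans. Inf. Theory, 40(1):207--216, 1994.

\bibitem{LZ} K. H. Leung and Y. Zhou, No lattice tiling of $\mathbb{Z}^n$ by Lee sphere of radius 2, J. Combin. Theory Ser. A, 171:105157, 2020.

\bibitem{LL} L. Lin and M. Luo, An elementary solution of the Diophantine equation $x^2-2y^4=-1$, Proc. Amer. Math. Soc., to appear (as cited in~\cite{Walsh}).

\bibitem{Ljunggren} W. Ljunggren, Zur Theorie der Gleichung $x^2+1=Dy^4$, Avh. Norske Vid. Akad. Oslo I, no. 5, 1942.

\bibitem{SWAK} M. Shi, X. Wang, J. An and J.-L. Kim, New bounds for codes over Gaussian integers based on the Mannheim distance, arXiv:2603.25362, 2026.

\bibitem{ST} R. Steiner and N. Tzanakis, Simplifying the solution of Ljunggren's equation $X^2+1=2Y^4$, J. Number Theory, 37(2):123--132, 1991.

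\bibitem{Stormer} C. St\o rmer, Solution compl\`ete en nombres entiers de l'\'equation $m\arctan\frac1x+n\arctan\frac1y=k\frac\pi4$, Bull. Soc. Math. France, 27:160--170, 1899.

\bibitem{Walsh} P. G. Walsh, On an elementary method for solving $Ax^4-By^2=1$, arXiv:2603.05809, 2026.

\end{thebibliography}
\end{document}
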